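# A Short Proof of Containment and Stability for FIR-Constrained System Level Tube-MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieber, Zanelli, Bennani, and Zeilinger showed that, for a linear system with additive disturbances, finite impulse response (FIR) system responses confine the error to a finite sequence of sets. They also showed that model predictive control (MPC) with these sets as tubes is input-to-state stable. We give a short, self-contained proof of both results. It uses one operation on infinite nominal trajectories: shift by one step and add the response to the latest disturbance. Applied to the zero trajectory, this operation gives containment. Applied to a feasible trajectory, it gives recursive feasibility and one inequality that yields both the Lyapunov decrease and the Lyapunov upper bound. As in the original, the stability result assumes compact convex constraints, a disturbance set with the origin in its interior, a convex stage cost, and the usual continuity, definiteness, and terminal conditions.

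## I. INTRODUCTION

A tube-based MPC scheme plans a disturbance-free trajectory and reserves enough room around it for the errors that disturbances can cause. The reserved sets may come from a fixed feedback gain [2] or from a feedback that is itself optimized [3]. The system level parameterization (SLP) [4], [5] describes such a feedback through its closed-loop responses. Sieber et al. [1] require these responses to vanish after $N$ steps and call the resulting tubes system level disturbance reachable sets (SL-DRS).

Their main theorem [1, Theorem 2] states that a finite sequence of SL-DRS contains the error for all time. Its companion [1, Proposition 1] states that the associated system level tube-MPC (SLTMPC) is input-to-state stable (ISS). The first is proved by propagating and re-indexing a convolution. The second has a separate and longer proof, which checks a candidate solution case by case and invokes several results from the MPC literature.

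*Contributions:* We derive both results at full strength from a single update of infinite nominal trajectories, without invoking any earlier lemma or theorem. Containment holds for every linear time-invariant system with FIR-constrained responses, and its proof takes three sentences. For stability we assume compact convex constraints, a disturbance set containing a ball around the origin, and a subset of the cost and terminal conditions of [1] (Assumption 1). The main simplification is inequality (13), which replaces the two separate arguments for the decrease and the upper bound of the value function.

*Related Work:* Finite Minkowski sums of deadbeat disturbance responses were used as robust control invariant sets by Raković et al. [6]. Schildbach [7] builds deadbeat robust MPC on the superposition principle, which also underlies our proof of containment. The update we use is the familiar candidate solution of constraint tightening MPC [1], [2], [8]. Viewing a prediction as the state of a shift system is also an old idea [9], [10]. The closest precedent for our use of convexity is Goulart and Kerrigan [11], who prove ISS for a scheme with a convex value function. We claim none of these ingredients as new. Our contribution is the shorter argument, in particular the double use of (13).

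Section II fixes the setting and introduces the update. Section III proves containment. Section IV proves stability and compares the argument with earlier ones, and Section V concludes.

## II. PRELIMINARIES

### A. Notation and Basic Definitions

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and a horizon $N\ge1$. The Minkowski sum is written $\oplus$, an empty sum of sets is $\{0\}$, and $\mathcal A\ominus\mathcal B=\{a:\{a\}\oplus\mathcal B\subseteq\mathcal A\}$. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ have their usual meaning [12]. The plant is

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad w(t)\in\mathcal W, \tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. We set $\bar w_t=\max_{s<t}\|w(s)\|$, with $\bar w_0=0$.

**Definition 1 (ISS).** Let $\mathcal S$ have the origin in its interior. A closed loop of (1) is *ISS in $\mathcal S$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every trajectory starting in $\mathcal S$ stays in $\mathcal S$ and satisfies

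$$\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\bar w_t),\qquad t\ge0.$$

### B. FIR-Constrained System Responses

The error system responses of [1] are block Toeplitz, with blocks $\Phi_e^j\in\mathbb R^{n\times n}$ and $\Phi_k^j\in\mathbb R^{m\times n}$, where $j$ is an index. Written block by block, the SLP constraint on them is

$$\Phi_e^0=I,\qquad \Phi_e^{j+1}=A\Phi_e^j+B\Phi_k^j,\quad 0\le j<N, \tag{2}$$

and the FIR constraint is

$$\Phi_e^N=0,\qquad \Phi_k^N=0. \tag{3}$$

Let $\Phi^j$ be $\Phi_e^j$ stacked on $\Phi_k^j$, and put $\Phi^j=0$ for $j>N$. By (3), the recursion in (2) then holds for every $j\ge0$.

### C. Plans and Their Update

**Definition 2 (Plan).** A *plan* is an infinite sequence $\mathbf p=(p_0,p_1,\dots)$ of pairs $p_i=(z_i,v_i)$ with $z_{i+1}=Az_i+Bv_i$. Its *head* is $p_0$, and it *starts at* $z_0$.

Plans form a vector space that is closed under the shift $\sigma\mathbf p=(p_1,p_2,\dots)$. By (2) and (3), the sequence $\mathbf\Phi w=(\Phi^0w,\Phi^1w,\dots)$ is a plan starting at $w$. Hence the *update of $\mathbf p$ by $w$*,

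$$\sigma\mathbf p+\mathbf\Phi w,\quad\text{is a plan starting at}\quad Az_0+Bv_0+w. \tag{4}$$

## III. CONTAINMENT IN SYSTEM LEVEL DISTURBANCE REACHABLE SETS

We treat states and inputs together, so that each argument is needed only once.

**Definition 3 (SL-DRS).** For $i\ge0$, let

$$\mathcal F_i=\bigoplus_{j=0}^{i-1}\Phi^j\mathcal W.$$

The SL-DRS of [1] are its projections $\mathcal F_{e,i}=\bigoplus_{j<i}\Phi_e^j\mathcal W$ and $\mathcal F_{k,i}=\bigoplus_{j<i}\Phi_k^j\mathcal W$.

Since $\Phi^j=0$ for $j\ge N$, we have $\mathcal F_i=\mathcal F_{\min(i,N)}$.

**Theorem 1** ([1, Theorem 2]). *Suppose that (2) and (3) hold. For arbitrary $w_0,w_1,\ldots\in\mathcal W$, let*

$$e_0=0,\qquad e_{i+1}=Ae_i+Bk_i+w_i, \tag{5}$$

*under the control law*

$$k_i=\sum_{j=0}^{\min(i,N)-1}\Phi_k^jw_{i-1-j}. \tag{6}$$

*Then $(e_i,k_i)\in\mathcal F_{\min(i,N)}$ for all $i\ge0$. In particular, $e_i\in\mathcal F_{e,N}$ and $k_i\in\mathcal F_{k,N}$ for all $i\ge N$.*

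*Proof.* Updating the zero plan by $w_0,\dots,w_{i-1}$ in turn gives the plan $\sum_{j<i}\sigma^j\mathbf\Phi w_{i-1-j}$. Its head

$$\sum_{j<i}\Phi^jw_{i-1-j} \tag{7}$$

lies in $\mathcal F_i$ and has input $k_i$. By (4), the states of these heads obey (5), so (7) equals $(e_i,k_i)$. ∎

For $i\ge N$, (6) is the law $\pi(\mathbf w_i^N)$ of [1], and (7) gives the error trajectories [1, (13)]. Every point of $\mathcal F_{e,N}$ equals $e_N$ for some disturbance history, so the error can be kept in $\mathcal F_{e,N}$ from any of its points.

## IV. STABILITY OF TUBE-BASED MPC USING SL-DRS

From here on, the state and input are constrained to compact convex sets $\mathcal X$ and $\mathcal U$, and $\mathcal W$ contains the ball $\{w:\|w\|\le\rho\}$ for some $\rho>0$. The polytopes of [1] have these properties.

### A. FIR-Constrained System Level Tube-MPC

A *design* is a triple $(\mathbf\Phi,\mathcal X_f,\kappa_f)$ consisting of responses that satisfy (2) and (3), a terminal set, and a terminal control law. The optimizer chooses from a fixed family $\mathcal D$ of designs.

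**Assumption 1.** The stage cost $l$ is convex and continuous on $\mathcal X\times\mathcal U$, where it satisfies $l(x,u)\ge\alpha(\|x\|)$ for some $\alpha\in\mathcal K_\infty$. The terminal cost $l_f$ is continuous on $\mathcal X$. For every design in $\mathcal D$ and every $x\in\mathcal X_f$, with $x^+=Ax+B\kappa_f(x)$,

$$x^+\in\mathcal X_f,\qquad x\in\mathcal X\ominus\mathcal F_{e,N},\qquad \kappa_f(x)\in\mathcal U\ominus\mathcal F_{k,N}, \tag{8}$$

$$l_f(x^+)-l_f(x)\le-l(x,\kappa_f(x)). \tag{9}$$

At state $x$, the FIR-constrained SLTMPC minimizes over $\mathcal D$ and the nominal trajectory:

$$
\begin{aligned}
V(x)=\min\quad & l_f(z_N)+\sum_{i=0}^{N-1}l(z_i,v_i)\\
\text{s.t.}\quad & z_0=x,\quad z_N\in\mathcal X_f,\\
& z_{i+1}=Az_i+Bv_i, && 0\le i<N,\\
& z_i\in\mathcal X\ominus\mathcal F_{e,i},\quad v_i\in\mathcal U\ominus\mathcal F_{k,i}, && 0\le i<N.
\end{aligned}\tag{10}
$$

It applies the input $v_0$ of any minimizer. Let $\mathcal X_{\rm feas}$ be the set of states at which (10) is feasible. As in [1], the control law presupposes that this set is nonempty and that the minimum is attained on it.

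**Proposition 1** ([1, Proposition 1]). *Under Assumption 1, system (1) controlled by (10) is ISS in $\mathcal X_{\rm feas}$. Every trajectory starting there satisfies the state and input constraints.*

*Proof.* Continue each feasible point of (10) with $\kappa_f$. By (8), the feasible points then correspond exactly to the plans that satisfy, for some design in $\mathcal D$,

$$
\begin{aligned}
&\{p_i\}\oplus\mathcal F_i\subseteq\mathcal X\times\mathcal U &&\text{for all } i\ge0,\\
&z_i\in\mathcal X_f,\quad v_i=\kappa_f(z_i) &&\text{for all } i\ge N.
\end{aligned}\tag{11}
$$

Call these plans *admissible*, and write $J(\mathbf p)$ for the cost in (10). Subtracting a constant from $l_f$, we may assume that $l_f(0)=0$. By compactness, there is $M>0$ with $|J|\le M$ on all admissible plans. Put $c=M/\rho$.

*Recursive Feasibility:* Let $\mathbf p$ be admissible and $w\in\mathcal W$. The update $\mathbf q=\sigma\mathbf p+\mathbf\Phi w$ satisfies

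$$\{q_i\}\oplus\mathcal F_i\subseteq\{p_{i+1}\}\oplus\Phi^i\mathcal W\oplus\mathcal F_i=\{p_{i+1}\}\oplus\mathcal F_{i+1}$$

for all $i\ge0$, and $q_i=p_{i+1}$ for $i\ge N$. So $\mathbf q$ is admissible for the same design. By (4), the closed loop stays in $\mathcal X_{\rm feas}$, and (11) with $i=0$ gives constraint satisfaction.

*ISS Lyapunov Function:* Taking $w=0$ shows that $\sigma\mathbf p$ is admissible, and (9) gives

$$J(\sigma\mathbf p)\le J(\mathbf p)-l(p_0). \tag{12}$$

Iterating yields $\sum_i l(p_i)\le2M$. Hence $l(p_i)\to0$ and $z_i\to0$, so $J(\sigma^i\mathbf p)$ decreases to $0$. In particular, $J\ge0$ on admissible plans.

We claim that, for every admissible $\mathbf p$ and every $x\in\mathcal X_{\rm feas}$,

$$V(x)\le J(\sigma\mathbf p)+c\,\|x-z_1\|. \tag{13}$$

Write $x-z_1=\theta w$ with $\theta\ge0$ and $\|w\|=\rho$, so that the last term equals $\theta M$. If $\theta\ge1$, the claim follows from $V\le M$. Otherwise,

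$$\sigma\mathbf p+\mathbf\Phi(\theta w)=(1-\theta)\,\sigma\mathbf p+\theta\,(\sigma\mathbf p+\mathbf\Phi w)$$

is a plan starting at $x$. The three plans in this identity are admissible and have the same state at index $N$. Convexity of $l$ therefore gives $V(x)\le(1-\theta)J(\sigma\mathbf p)+\theta M$, which proves (13).

We now use (13) twice. First, replace $\mathbf p$ by $\sigma^i\mathbf p$ and let $i\to\infty$. This gives the upper bound in

$$\alpha(\|x\|)\le V(x)\le c\|x\|, \tag{14}$$

and the lower bound follows from (12) and $J\ge0$. Second, let $\mathbf p$ be the minimizer used at time $t$ and take $x=x(t+1)=z_1+w(t)$. Together with (12), this gives

$$V(x(t+1))\le V(x(t))-\alpha(\|x(t)\|)+c\|w(t)\|. \tag{15}$$

The origin is interior to $\mathcal X_{\rm feas}$, because $\{z_i\}\oplus\mathcal W\subseteq\mathcal X_{\rm feas}$ for all $i\ge1$ and $z_i\to0$.

*ISS Estimate:* At this point one could cite the ISS Lyapunov theorem [12], [13], as [1] does, but a direct argument is short. Fix $t$ and put

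$$r=\frac{c\|x(0)\|}{t+1}+c\,\bar w_t.$$

Summing (15) over the times $0,\dots,t-1$ and applying (14) at both ends gives $\sum_{s=0}^t\alpha(\|x(s)\|)\le(t+1)r$. So there is a last $s\le t$ with $\alpha(\|x(s)\|)\le r$, and $V(x(s))\le c\,\alpha^{-1}(r)$ by (14). Between times $s$ and $t$, (15) shows that $V$ grows by at most $r$ in the first step and does not grow afterwards. Thus

$$\|x(t)\|\le g(r):=\alpha^{-1}\big(c\,\alpha^{-1}(r)+r\big).$$

Since $g\in\mathcal K_\infty$ and $g(a+b)\le g(2a)+g(2b)$, Definition 1 holds with $\beta(a,t)=g(2ca/(t+1))$ and $\gamma(a)=g(2ca)$. ∎

### B. Online and Offline Tubes

The online problem [1, (18)] is written in terms of nominal responses $\phi_z^i,\phi_v^i$, on which the SLP imposes $\phi_z^0=0$ and $\phi_z^{i+1}=A\phi_z^i+B\phi_v^i$. For each $x$ and $\mathbf\Phi$, the substitution

$$z_i=\phi_z^i+\Phi_e^ix,\qquad v_i=\phi_v^i+\Phi_k^ix$$

is a bijection onto the nominal trajectories starting at $x$, and $z_N=\phi_z^N$ by (3). It turns that problem into (10) and its control law [1, (19)] into $v_0$.

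The family $\mathcal D$ then consists of the responses and terminal ingredients, fixed or scaled online, that meet (8), as [1, Assumption 1] requires. The offline problem [1, (21)] is the case of a single design. Proposition 1 therefore covers both. Two hypotheses of [1] were not needed: convexity of $l_f$ and its $\mathcal K_\infty$ upper bound.

### C. Comparison to Earlier Proofs

*Containment.* The proof in [1] separates $i\le N$ from $i\ge N$, substitutes a convolution into the dynamics, removes one boundary term, absorbs another, and re-indexes. The later generalization [14, Lemma 2] uses a similar calculation. Here the calculation is replaced by the fact that shifts and sums of plans are plans. The original proof is already short, so the saving in length is modest, but the same update now also proves recursive feasibility.

*Stability.* The larger saving is in Proposition 1.

| Step | In [1] | Here |
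|---|---|---|
| Recursive feasibility | Four cases, split by state, input, and index | One inclusion and an unchanged tail |
| Decrease of $V$ | Moduli of continuity [13, Lemma 1], evaluated at the optimal responses | (13) |
| Upper bound on $V$ | Monotonicity of $V$ and two propositions of [15] | (13) again |
| ISS | [13, Theorem 3] | Direct estimate |

Proofs for related schemes use continuity [7] or Lipschitz continuity [3], [16] of the value function. Neither has to be established here, and no bound on the optimal responses is needed.

**Remark 1.** The usual route to the upper bound in (14) starts from $V\le l_f$ on a terminal set that is a neighborhood of the origin. Our proof takes its neighborhood from $\mathcal W$ instead, so it covers terminal sets with empty interior. This case can be unavoidable. Take $A=B=N=1$, $\mathcal X=[-2,2]$, and $\mathcal U=\mathcal W=[-1,1]$. Then $\Phi_k^0=-1$, so (8) forces $\kappa_f=0$, and (9) forces $\mathcal X_f=\{0\}$.

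## V. CONCLUSIONS

Under the FIR constraint, the response to a disturbance is a nominal trajectory that vanishes after $N$ steps. Shifting a plan and adding this response proves the containment theorem of [1] and recursive feasibility of its MPC scheme. Under Assumption 1, with compact convex constraints and a disturbance set containing a ball around the origin, the same update gives inequality (13) and hence ISS.
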